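# Tight Limits for Kernel-Based Grouping of Histogram Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Buhmann approach the hard Information Bottleneck on $n$ equally weighted histograms through pairwise clustering with the Jensen-Shannon (JS) kernel. We determine how far such methods can go when running time and the number of bins are unrestricted. Call a method *$r$-local* if it sees the histograms only $r$ at a time and up to a relabeling of the bins. The best approximation ratio of an $r$-local method for the information lost by $k$ clusters is $\Theta(1+\log k/\log r)$. It is asymptotic to $\ln k/(2\ln r)$ when $r\to\infty$ and $r=k^{o(1)}$. From the JS matrix alone, the best ratio valid for all $k$ is $(1+o(1))\ln n$. Finally, a local method with two clusters can be forced to retain only $O(r/\sqrt n)$ bits where almost a full bit is available. For fixed $r$, this is tight as well.

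## 1 Introduction

Histogram clustering starts from $n$ objects, each described by a distribution $p_i$ on $b$ bins. Let $X$ be a uniformly random object and $Y$ a bin drawn from $p_X$. The hard *Information Bottleneck (IB)* [13], or *Histogram Clustering Model (HCM)*, asks for a clustering $C:[n]\to[k]$ that maximizes the retained information $I(C;Y)$. Equivalently, it minimizes the lost information $h^{\rm hcm}(C)=I(X;Y\mid C)$, whose minimum we denote by $\mathrm{opt}_k$.

Lange and Buhmann [7] replace this problem by $k$-means in the feature space of the JS kernel. They show that an $\alpha$-approximate solution satisfies $h^{\rm hcm}(C)\le 2\alpha\,\mathrm{opt}_k+\bar\gamma$, where $\bar\gamma$ depends on the likelihood ratios inside the clusters. Chaudhuri and McGregor [2] use the Hellinger distance and obtain a purely multiplicative $O(\log n)$ guarantee. Other pairwise surrogates for mutual information are given in [6]. On the negative side, HCM is APX-hard [3]. These results leave open whether a better kernel, a better use of the kernel matrix, or a test comparing more than two histograms could give a constant factor.

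We answer this question without complexity assumptions. Among methods that see only the JS matrix, the criterion of [7] has the optimal worst-case ratio $(1+o(1))\ln n$ (sec. 2). Our main result concerns methods that see *every* relabeling-invariant statistic of every $r$ histograms. Their optimal ratio is $\Theta(1+\log k/\log r)$, independently of $n$, and we find the leading constant for $r\to\infty$, $r=k^{o(1)}$ (sec. 3). A constant factor therefore requires comparing $k^{\Omega(1)}$ histograms at once. For the retained information, the gap is polynomial in $n$ already with two clusters (sec. 4).

The lower bounds of secs. 3 and 4 use a growing number of bins, and the matching method of sec. 3 is an exhaustive search. The use of Chebyshev polynomials to study set systems with equal low-order intersections is due to Linial and Nisan [8]; see also [1]. We extend that idea to hide a whole partition among many alternatives.

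## 2 Local Methods and the Jensen-Shannon Kernel

Logarithms are natural, and constants in $O(\cdot)$, $\Omega(\cdot)$ are absolute unless stated otherwise. For a set $S$ of objects with mean histogram $q_S$, put $h(S)=\sum_{i\in S}d_{\rm KL}(p_i\|q_S)$. Then $n\,h^{\rm hcm}(C)$ is the sum of $h$ over the clusters. For every distribution $u$,

$$\sum_{i\in S}d_{\rm KL}(p_i\|u)=h(S)+|S|\,d_{\rm KL}(q_S\|u).\tag{1}$$

So splitting a cluster never increases the cost. The same identity with weights shows that a mutual information is at most the average divergence to any reference distribution.

We have $d_{\rm KL}(p\|q)=\sum_y q(y)\varphi(p(y)/q(y))$ with $\varphi(x)=x\ln x-x+1$, and $(\sqrt x-1)^2\le\varphi(x)\le(x-1)^2$. Hence $d_{\rm KL}$ lies between $d_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|^2$ and the $\chi^2$ divergence. Since $\varphi\ge0$, every set $B$ of bins satisfies

$$\sum_{y\in B}p(y)\ln\frac{p(y)}{u(y)}\le d_{\rm KL}(p\|u)+p(B).\tag{2}$$

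**Definition 1.** Two instances $(p_i)$ and $(p'_i)$ with the same $n$ and $b$ are *$r$-equivalent* if, for each set $T$ of at most $r$ objects, some permutation of the bins maps $p'_i$ to $p_i$ for all $i\in T$. A possibly randomized method is *$r$-local* if its output distribution is the same on $r$-equivalent instances. It is a *JS method* if this distribution depends on the data only through the matrix $(d_{\rm JS}(p_i\|p_j))_{i,j}$. Its *ratio* on a class of instances is the least $\rho$ such that $\mathbb E\,h^{\rm hcm}(C)\le\rho\,\mathrm{opt}_k$ throughout the class.

Any computation on pairwise $f$-divergences, $\ell_p$ distances or other relabeling-invariant kernels is 2-local. This includes kernel PCA, the Nyström extension and spectral clustering. Algorithms that evaluate $d_{\rm KL}$ against the means of large clusters are in general not local.

**Approximation Results:** The criterion $h^{\text{pw-js}}$ of [7] charges $\mathrm{pw}(S)=\frac1{2m}\sum_{i,j\in S}d_{\rm JS}(p_i\|p_j)$ to a cluster of size $m$. Here $2d_{\rm JS}(p\|q)=\sum_yq(y)f(p(y)/q(y))$, with $f(x)=x\ln x-(x+1)\ln\frac{x+1}2$. We need two comparisons of the kind studied in [14]:

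$$d_{\rm H}\le\frac{2}{\ln2}\,d_{\rm JS}\le d_{\rm KL}.\tag{3}$$

To verify them, let $\Delta_1=f-(\sqrt x-1)^2\ln2$ and $\Delta_2=\varphi\ln2-f$. Both vanish at 0 and have a double zero at 1. Their second derivatives have the signs of $\frac{2\sqrt x}{1+x}-\ln2$ and $\ln2-\frac1{1+x}$, respectively. On $[0,1]$ each is thus first concave and then convex, and hence nonnegative. For $x>1$, use $\Delta_1(x)=x\Delta_1(1/x)$ and the convexity of $\Delta_2$.

The JS divergence is a squared Hilbert distance [5], and a centroid minimizes squared distances. Therefore

$$\mathrm{pw}(S)\le\sum_{i\in S}d_{\rm JS}(p_i\|q_S)\le\tfrac{\ln2}2\,h(S).$$

For the converse we use the logarithmic Sobolev inequality of [4, Thm. A.1]. It states that a nonnegative function $\xi$ on $m$ equally likely points satisfies

$$\mathbb E\,\xi\ln\frac{\xi}{\mathbb E\xi}\le\Lambda_m\operatorname{Var}\sqrt\xi,\qquad \Lambda_m=\frac{m\ln(m-1)}{m-2},\quad\Lambda_2=2.$$

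The constant $\Lambda_m$ increases with $m$. Applying the inequality to each bin and using (3) gives $h(S)\le\frac{2\Lambda_n}{\ln2}\mathrm{pw}(S)$. So an $\alpha$-approximation for $h^{\text{pw-js}}$ is an $\alpha\Lambda_n$-approximation for $h^{\rm hcm}$.

**A Matching Example:** Take $g\ge2$ groups of at least $m=\lfloor n/g\rfloor\ge2$ objects, give each group its own two bins, and let $k=2g-1$. Each group consists of one outlier and a bulk of identical histograms. In an *expensive* group the bulk is $(1,0)$ and the outlier is $(1-\delta,\delta)$. In a *cheap* group these two histograms are exchanged. In instance $\omega\in[g]$, only group $\omega$ is cheap. All $g$ instances have the same JS matrix.

Isolating the expensive outliers shows $n\,\mathrm{opt}_k\le-\ln(1-\delta)$. A clustering that mixes two groups has $n\,h^{\rm hcm}\ge2\ln2$. Any other clustering leaves some group unsplit. That group is expensive in $g-1$ of the instances, where its second bin alone contributes at least $\delta\ln m$. Now let $\delta\to0$. We take $g=2$ for deterministic methods, and average over $\omega$ with $g=\lceil\ln n\rceil$ for randomized ones. This proves:

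**Theorem 2.** *Let $n\ge4$. Minimizing $h^{\text{pw-js}}$ has ratio at most $\Lambda_n=\ln n+o(1)$ on $n$ objects, for all $k$ and $b$. Every deterministic JS method has ratio at least $\ln\lfloor n/2\rfloor$, already for $k=3$ and $b=4$. Every randomized JS method has ratio at least $\ln n-O(\ln\ln n)$ for some $k,b=O(\log n)$.*

In particular, the term $\bar\gamma$ in [7] cannot be traded for a larger constant factor.

## 3 Clustering with Arbitrary Local Statistics

The last example only exploits the symmetry of $d_{\rm JS}$. We now allow all local statistics. Let $R(k,r)$ be the infimum of the ratios of $r$-local methods with $k$ clusters, on instances with arbitrary $n$ and $b$.

**A Toy Example:** Let the objects be the cells of a $k\times k$ grid, with one bin for each row and each column. In the first instance, a cell is uniform on its own row and the $k-1$ other columns. In the second, it is uniform on the complementary $k$ bins. Complementation preserves the sizes of pairwise intersections here, so the instances are 2-equivalent.

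Clustering by rows loses at most $1/k$ in the first instance, and clustering by columns does so in the second. An arbitrary $C$ loses at least $H(\text{row}\mid C)/k$ and $H(\text{column}\mid C)/k$, respectively. The two entropies sum to at least $\ln k$, whence $R(k,2)\ge\frac12\ln k$.

**Chebyshev Extrapolation:** For $r\ge2$ and $0<z<1$, let $W_z(u)$ be the Chebyshev polynomial of degree $r-1$ evaluated at $\frac{1+z-2u}{1-z}$. On $[z,1]$ we have $|W_z|\le1$, and $W_z$ takes the values $+1,-1,+1,\dots$ at nodes $z=z_1<\dots<z_r=1$. On $[0,z]$ it decreases from

$$W_z(0)=\cosh\big(2(r-1)\operatorname{artanh}\sqrt z\big).\tag{4}$$

Fix $g\ge2$ and $0<\varepsilon\le1$, and take $z=\varepsilon/(4gr^2)$. Since $\operatorname{artanh}\sqrt z\le\sqrt z/(1-z)$ and $z\le1/r$, we get $W_z(0)\le\cosh\sqrt{\varepsilon/g}<1+\varepsilon/g$.

Let $c_a$ be the value at 0 of the $a$-th Lagrange basis polynomial for the nodes. These values alternate in sign, so $\sum_a|c_a|=W_z(0)$. Move the nodes slightly within $[z,1]$ to make them, and hence the $c_a$, rational, while keeping $\sum_a|c_a|<1+\varepsilon/g$. Put

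$$e_j^+=\sum_{c_a>0}c_az_a^j,\qquad e_j^-=\sum_{c_a<0}|c_a|z_a^j,\qquad\eta=e_0^-.$$

With the convention $0^0=1$, interpolation gives

$$e_j^+-e_j^-=0^j\quad(0\le j<r),\qquad\eta<\frac{\varepsilon}{2g}.\tag{5}$$

**Hiding a Partition:** We identify a partition $\Pi$ of the objects with the random variable naming the block of $X$. For $\lambda\in[0,1]$ and $\theta\in(0,1]$, define a channel $K(\Pi,\lambda,\theta)$ whose outputs are sets of objects. On input $i$, the block $L$ of $i$ is active, and each other block is active with probability $\lambda$. The output $A$ contains $i$, and it contains each other member of an active block with probability $\theta$. All choices are independent.

Let $Q_L$ be the law of $A$ when $L$ is forced to be active but no object is forced into $A$. Let $Q$ be its law when nothing is forced. For $i\in A$,

$$p_i(A)=\frac{Q_L(A)}{\theta},\qquad\text{and}\qquad p_i(A)=\frac{Q(A)}{\lambda\theta}\ \text{ if }\lambda>0.\tag{6}$$

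If $\lambda=0$, then $A$ lies within one block. In all cases, $p_i(A)$ is therefore the same for all $i\in A$, and we call it the *mass* of $A$. If a set $T$ has $t+1$ objects and meets $j+1$ blocks, the sets containing $T$ have total mass $\lambda^j\theta^t$.

Now let $\Pi_1,\dots,\Pi_g$ be any partitions with at most $k$ blocks each. Instance $P_\omega$ chooses one of the following channels, independently of $X$, with probability proportional to its weight. The bin $Y$ records both the choice and the output.

| Channel | Range | Weight |
|---|---|---|
| $K(\Pi_\omega,0,z_a)$ | $c_a>0$ | $c_a$ |
| $K(\Pi_\omega,z_a,z_{a'})$ | $c_a<0,\ c_{a'}<0$ | $c_ac_{a'}$ |
| $K(\Pi_{\omega'},z_a,z_{a'})$ | $\omega'\ne\omega,\ c_a>0,\ c_{a'}<0$ | $-c_ac_{a'}$ |

The total weight is $Z=1+g\eta(1+\eta)\le1+\varepsilon$. Thus the first row is used with probability at least $1-\varepsilon$.

Suppose that $T$ has $t+1$ objects, where $1\le t<r$, and meets $j_\omega+1$ blocks of $\Pi_\omega$. By (5), the bins of $P_\omega$ whose sets contain $T$ have total mass

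$$\frac1Z\Big(0^{j_\omega}e_t^++e^-_{j_\omega}e_t^-+\sum_{\omega'\ne\omega}e^+_{j_{\omega'}}e_t^-\Big)=\frac{e_t^-}{Z}\sum_{\omega'=1}^ge^+_{j_{\omega'}}.$$

This does not depend on $\omega$. For a single object the total mass is 1.

All masses are rational, say with common denominator $N$. Split each bin into bins of mass $1/N$, and add empty bins so that all instances have the same $b$. No mutual information changes. Each histogram is now uniform on $N$ bins, and the intersection of any $r$ or fewer supports has the same size in all instances. By inclusion-exclusion, every membership pattern on a set of at most $r$ objects occurs in equally many bins. So the instances are $r$-equivalent.

Write $I_\omega$ for information in $P_\omega$. The chosen channel is visible in $Y$ and independent of $X$, so each quantity below is an average over channels. We make three observations.

(a) Under a channel of the first row, $Y$ determines $\Pi_\omega$.

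(b) By (6), such a channel has $I(X;Y\mid\Pi_\omega)\le\ln(1/z)$, using $Q_L$ as reference. Every other channel has $I(X;Y)\le2\ln(1/z)$, using $Q$.

(c) Consider any listed channel $K(\Pi,\lambda,\theta)$ and a clustering $C$ with at most $\ell$ clusters. Let $S$ be a nonempty intersection of a cluster with a block $L$. By (6), $q_S$ has density $|A\cap S|/(\theta|S|)$ with respect to $Q_L$. This density has variance at most $1/(z|S|)$, which bounds $d_{\rm KL}(q_S\|Q_L)$. There are at most $k\ell$ such sets $S$, so
$$I(C;Y)\le I(C;\Pi)+I(C;Y\mid\Pi)\le I(C;\Pi)+\frac{k\ell}{zn}.$$
By symmetry, each partition is used with probability $1/g$ on average over $\omega$.

Together these give the following lemma.

**Lemma 3.** *Let $r,g\ge2$, $0<\varepsilon\le1$ and $z=\varepsilon/(4gr^2)$. For any partitions $\Pi_1,\dots,\Pi_g$ with at most $k$ blocks, there are $r$-equivalent instances $P_1,\dots,P_g$ such that, for every clustering $C$ with at most $\ell$ clusters,*

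(a) $I_\omega(X;Y\mid C)\ge(1-\varepsilon)H(\Pi_\omega\mid C)$ *and* $I_\omega(\Pi_\omega;Y)\ge(1-\varepsilon)H(\Pi_\omega)$,

(b) $I_\omega(X;Y\mid\Pi_\omega)\le(1+\varepsilon)\ln(1/z)$,

(c) $\frac1g\sum_\omega I_\omega(C;Y)\le\frac1g\sum_\omega I(C;\Pi_\omega)+\frac{k\ell}{zn}$.

**The Lower Bound:** Take the objects $[k]^g$, let $\Pi_\omega$ be the $\omega$-th coordinate, and set $\varepsilon=1/g$. By (b), each instance has $\mathrm{opt}_k\le2(1+1/g)\ln(2gr)$. On the other hand,
$$\sum_\omega H(\Pi_\omega\mid C)\ge H(X\mid C)\ge g\ln k-\ln\ell .$$
An $r$-local method has the same output distribution on all $g$ instances. By (a), on one of them

$$\frac{\mathbb E\,h^{\rm hcm}(C)}{\mathrm{opt}_k}\ge\frac{g-1}{g+1}\cdot\frac{\ln k-\frac1g\ln\ell}{2\ln(2gr)}.\tag{7}$$

**What Local Statistics Certify:** For the upper bound, let $P$ and $P'$ be $r$-equivalent. Fix a set $S$ of $m$ objects. Let $q$ and $q'$ be its means in the two instances, and let $h'$ be its cost in $P'$. We first show that $h'$ controls a truncated version of its cost in $P$.

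Draw $i_1,\dots,i_s$ independently and uniformly from $S$, and put
$$J_s=\mathbb E\,d_{\rm KL}\Big(p_{i_1}\Big\|\frac{p_{i_1}+\dots+p_{i_s}}s\Big).$$
This is the expected $s$-sample JS divergence, also known as the InfoNCE bound with optimal critic [12]. For $s\le r$, it has the same value in $P$ and $P'$.

Fix a bin with $q(y)>0$. The variables $\xi_a=p_{i_a}(y)/q(y)$ are independent copies of a bounded variable $\xi$ of mean 1. The bin contributes $q(y)\,j_s$ to $J_s$, where
$$j_s=\ln s-\mathbb E\,\xi_1\ln\frac{\xi_1+\dots+\xi_s}{\xi_1}.$$
The function $\Gamma(t)=-\ln\mathbb Ee^{-t\xi}$ is strictly increasing and concave, with $\Gamma(0)=0$ and $\Gamma(t)\le t$. We use the classical formula $\ln(v/u)=\int_0^\infty(e^{-ut}-e^{-vt})\,dt/t$ (cf. [9]). It turns the last expectation into $\int_0^\infty\Gamma'(t)(e^{-\Gamma(t)}-e^{-s\Gamma(t)})\,dt/t$. Substituting $\tau=\Gamma(t)$, and applying the same formula to $\ln s$, gives

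$$j_s=\int_0^\infty\big(1-e^{-(s-1)\tau}\big)w_y(\tau)\,d\tau,\qquad w_y(\tau)=e^{-\tau}\Big(\frac1\tau-\frac1{\Gamma^{-1}(\tau)}\Big)\ge0,\tag{8}$$

where $\Gamma^{-1}(\tau)=\infty$ beyond the range of $\Gamma$. As $s\to\infty$, the law of large numbers and monotone convergence yield $\int w_y=\mathbb E\,\xi\ln\xi$. Hence $h(S)=m\sum_yq(y)\int w_y$.

Let $\psi(u)=e^{-u}-1+u$. Concavity and $\Gamma^{-1}(\tau)\ge\tau$ imply $\tau/\Gamma^{-1}(\tau)\le\Gamma(\tau)/\tau$. Moreover, $\mathbb Ee^{-\tau(\xi-1)}=1+\mathbb E\psi(\tau(\xi-1))$ lies in $[1,e^\tau]$. With $\ln v\ge(v-1)/v$, we obtain

$$w_y(\tau)\ge\frac{e^{-\tau}}{\tau^2}\ln\mathbb Ee^{-\tau(\xi-1)}\ge\frac{e^{-2\tau}}{\tau^2}\,\mathbb E\,\psi(\tau(\xi-1)).\tag{9}$$

Now set $M=(r/\ln r)^2\ge e^2$, take $z=1-e^{-1/M}\ge1/(2M)$, and define
$$V(u)=\frac{W_z(0)-W_z(u)}{W_z(0)+1}.$$
Then $V(0)=0$ and $0\le V\le1$ on $[0,1]$. By (4), on $[z,1]$ we have
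$$V\ge\tanh^2\big((r-1)\sqrt z\big)\ge\beta:=\tanh^2\big(\tfrac13\ln r\big).$$

By (8), the quantity $m\sum_yq(y)\int V(1-e^{-\tau})w_y(\tau)\,d\tau$ is a fixed linear combination of $J_2,\dots,J_r$. It is therefore the same in both instances. In $P'$ it is at most $h'$. Bounding it from below in $P$ by (9) gives

$$\beta\sum_{i\in S}\sum_yq(y)F\Big(\frac{p_i(y)}{q(y)}\Big)\le h',\qquad F(x)=\int_{1/M}^1\frac{e^{-2\tau}}{\tau^2}\psi(\tau(x-1))\,d\tau.\tag{10}$$

Since $\psi(u)\ge\frac13\min(u^2,|u|)$, we have $F(x)=\Omega((x-1)^2)$ for $x\le3$, and $F(x)=\Omega((x-1)\ln\min(x-1,M))$ for $x\ge3$. Thus there is an absolute constant $c>0$ with $F(x)\ge c\,\varphi(x)$ for $x\le M$ and $F(x)\ge c\,x\ln M$ for $x>M$. In both ranges, $F(x)\ge c(\sqrt x-1)^2$. For $x>M$, the bounds $\psi(u)\ge u-1$ and $1-2\tau\le e^{-2\tau}\le1$ also give
$$F(x)\ge(x-1)(\ln M-2)-M\ge x(\ln M-4).$$

Put $\kappa_r=\beta\max(c\ln M,\ln M-4)$. Then $\kappa_r=\Omega(\ln r)$, and $\kappa_r=(2-o(1))\ln r$ as $r\to\infty$. Let $B_i=\{y:p_i(y)>Mq(y)\}$ be the *heavy* bins of object $i$, and let $\mu=\sum_{i\in S}p_i(B_i)$. Inequality (10) implies

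$$\sum_{i\in S}\sum_{y\notin B_i}q(y)\varphi\Big(\frac{p_i(y)}{q(y)}\Big)=O(h'),\qquad\sum_{i\in S}d_{\rm H}(p_i,q)=O(h'),\qquad\mu\le\frac{h'}{\kappa_r}.\tag{11}$$

**The Cost of the Heavy Bins:** A unit of heavy mass may cost as much as $\ln m$. To replace $m$ by $k$, we transport the mean $q'$ into the instance $P$, separately for each object.

By (11) and $d_{\rm H}\le d_{\rm KL}$, some $j\in S$ satisfies $d_{\rm H}(p_j,q)+d_{\rm H}(p'_j,q')=O(h'/m)$. For each $i\in S$, choose a permutation of the bins that maps $(p'_i,p'_j)$ to $(p_i,p_j)$, and let $u_i$ be the image of $q'$. Then
$$\sum_{i\in S}d_{\rm KL}(p_i\|u_i)=h',\qquad d_{\rm H}(u_i,q)\le2d_{\rm H}(q',p'_j)+2d_{\rm H}(p_j,q)=O(h'/m).$$
Wherever $u_i>4q$, we have $u_i\le4(\sqrt{u_i}-\sqrt q)^2$. These bins therefore carry $u_i$-mass $O(h'/m)$.

Split $S$ arbitrarily into at most $k$ nonempty pieces $S_\nu$, with means $q_\nu$ in $P$. Put $\alpha_\nu=m/(k|S_\nu|)$, so that $q\ge q_\nu/(k\alpha_\nu)$. Consider $i\in S_\nu$ and a bin in $B_i$. If $u_i\le4q$ there, then
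$$p_i\ln\frac{p_i}q\le p_i\ln\frac{p_i}{u_i}+p_i\ln4.$$
If $u_i>4q$, we use $\ln(\alpha_\nu u_i/p_i)\le\alpha_\nu u_i/p_i$ to get
$$p_i\ln\frac{p_i}q\le p_i\ln\frac{p_i}{q_\nu}+p_i\ln k+p_i\ln\frac{p_i}{u_i}+\alpha_\nu u_i .$$
Sum over all objects and their heavy bins. Apply (2) to the terms with $p_i/u_i$ and to those with $p_i/q_\nu$. Since $\sum_\nu|S_\nu|\alpha_\nu\le m$, the terms $\alpha_\nu u_i$ add up to $O(h')$. Hence
$$\sum_{i\in S}\sum_{y\in B_i}p_i(y)\ln\frac{p_i(y)}{q(y)}\le\sum_\nu h(S_\nu)+\mu\,(2+\ln4k)+O(h').$$
As $\varphi(x)\le x\ln x$ for $x\ge1$, combining this with (11) proves:

**Lemma 4.** *Let $P$ and $P'$ be $r$-equivalent, $r\ge2$, with cluster costs $h$ and $h'$. For any partition of a set $S$ into at most $k$ pieces $S_\nu$,*
$$h(S)\le\sum_\nu h(S_\nu)+\Big(\frac{\ln k}{\kappa_r}+O(1)\Big)h'(S).$$

**An Optimal Local Method:** Only finitely many instances are $r$-equivalent to the input $P$. Among them, choose an instance $P'$ and a $k$-clustering $C$ of least cost, breaking ties by a fixed order, and output $C$. This method is $r$-local, and the cost of $C$ in $P'$ is at most $\mathrm{opt}_k(P)$.

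Apply Lemma 4 to each cluster of $C$, taking as pieces its intersections with an optimal clustering of $P$. The pieces refine that clustering, so their costs sum to at most $n\,\mathrm{opt}_k(P)$. The ratio is thus at most $\ln k/\kappa_r+O(1)$.

For the converse, use (7) twice: with $g=2t$ and $\ell=k^t$, and with $g=\lceil\ln r\rceil+1$ and $\ell=k$. Together with the trivial bound $R\ge1$, this gives our main result.

**Theorem 5.** *For all $k,r\ge2$,*
$$R(k,r)=\Theta\Big(1+\frac{\ln k}{\ln r}\Big).$$
*If $r\to\infty$ and $\ln k/\ln r\to\infty$, then $R(k,r)=(1+o(1))\frac{\ln k}{2\ln r}$. Moreover, for every integer $t\ge1$, an $r$-local method that may use $k^t$ clusters still has ratio at least $\frac{\ln k}{12\ln(4tr)}$ against $\mathrm{opt}_k$, on instances with $n=k^{2t}$.*

## 4 The Retained Information

The IB is usually stated in terms of $I(C;Y)$. Under this measure, locality is costly already for $k=2$.

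**Hiding One Bit:** Let the objects be $\{0,1\}^d$, so $n=2^d$, and assume $\varepsilon n\ge4r^2$. Apply Lemma 3 to $g=\lfloor\sqrt{\varepsilon n}/r\rfloor$ distinct nonconstant parities $\Pi_\omega$, viewed as $\pm1$-valued functions. By (a), the partition $\Pi_\omega$ retains at least $(1-\varepsilon)\ln2$ in $P_\omega$.

For a clustering $C$ with at most $\ell$ clusters, the $\chi^2$ bound gives $I(C;\Pi_\omega)\le\mathbb E\big[\mathbb E[\Pi_\omega\mid C]^2\big]$. The parities are orthonormal, and conditioning on $C$ is an orthogonal projection of rank at most $\ell$. So these terms sum to at most $\ell$, and (c) yields

$$\frac1g\sum_\omega I_\omega(C;Y)\le\frac\ell g+\frac{8\ell gr^2}{\varepsilon n}\le\frac{10\,\ell r}{\sqrt{\varepsilon n}}.\tag{12}$$

**Rounding the JS Kernel:** For fixed $r$, this rate is matched using the JS matrix alone. Let $q$ be the mean of all histograms, and let $\mathbb E_y$ denote expectation under $q$. Put $\rho_y(i)=p_i(y)/q(y)$ and $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. The identity
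$$\int_0^\infty(1-e^{-tx})(1-e^{-tx'})\frac{dt}{t^2}=(x+x')\ln(x+x')-x\ln x-x'\ln x'$$
gives

$$G_{ij}:=1-\frac{d_{\rm JS}(p_i\|p_j)}{\ln2}=\frac1{2\ln2}\,\mathbb E_y\int_0^\infty\frac{1-e^{-t\rho_y(i)}}t\cdot\frac{1-e^{-t\rho_y(j)}}t\,dt.\tag{13}$$

Thus $G$ is positive semidefinite with unit diagonal. Draw a centered Gaussian vector with covariance $(G+\mathbf I_n)/2$, and cluster by its sign vector $s$. As in Nesterov's analysis of hyperplane rounding [10], the entrywise arcsine series and the Schur product theorem give
$$\mathbb E\,ss^\top=\tfrac2\pi\arcsin\big[(G+\mathbf I_n)/2\big]\succeq\tfrac1\pi(G+\mathbf I_n).$$
By Pinsker's inequality [11], $I(C;Y)\ge\frac12\mathbb E_y\langle s,\rho_y-1\rangle^2$. With $\chi=\mathbb E_y\langle\rho_y-1,\rho_y-1\rangle$, the term $\mathbf I_n$ therefore gives

$$\mathbb E\,I(C;Y)\ge\frac{\chi}{2\pi n}.\tag{14}$$

When $\chi$ is small, we use $G$ instead. Suppose some sign vector $s^*$ retains at least $\gamma>0$. Put $a(y)=\langle s^*,\rho_y-1\rangle\in[-2,2]$ and $\sigma=\mathbb E_ya(y)^2$. The $\chi^2$ bound gives $\gamma\le\sigma/\operatorname{Var}s^*$. Also $\gamma\le H(s^*)\le\sqrt{\operatorname{Var}s^*}$, because $-x\ln x\le\sqrt{x(1-x)}$ on $[0,1]$. Hence $\sigma\ge\gamma^3$.

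Let $v=\mathbb E_y[a(y)(\rho_y-1)]$. Since $\mathbb E_ya(y)=0$, we have $v_i=\mathbb E[a(Y)\mid X=i]\in[-2,2]$. Further, $\langle v,1\rangle=0$ and $\langle v,s^*\rangle=\sigma$, so
$$\gamma^6\le\langle v,v\rangle=\mathbb E_y\big[a(y)\langle v,\rho_y\rangle\big]\le2\,\mathbb E_y|\langle v,\rho_y\rangle|.$$
Now $|(1-e^{-tx})/t-x|\le tx^2/2$ and $\mathbb E_y\langle\rho_y,\rho_y\rangle=1+\chi$. For $0<t\le\gamma^6/(4(1+\chi))$, it follows that
$$\mathbb E_y\big|\langle v,(1-e^{-t\rho_y})/t\rangle\big|\ge\gamma^6/4.$$
Integrating over this range in (13) gives $n^{-2}v^\top Gv=\Omega(\gamma^{18}/(1+\chi))$. Finally, $\langle s,v\rangle^2\le4\,\mathbb E_y\langle s,\rho_y-1\rangle^2$ by the Cauchy-Schwarz inequality, so

$$\mathbb E\,I(C;Y)\ge\frac{v^\top Gv}{8\pi n^2}=\Omega\Big(\frac{\gamma^{18}}{1+\chi}\Big).\tag{15}$$

Use (14) if $\chi\ge\sqrt n$ and (15) otherwise. Together with (12), this proves:

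**Theorem 6.** *Let $r\ge2$ and $0<\varepsilon<1$, and let $n\ge4r^2/\varepsilon$ be a power of two. For every $r$-local method using at most $\ell$ clusters, there is an instance with $n$ objects on which two clusters can retain $(1-\varepsilon)\ln2$, while the method retains at most $10\,\ell r/\sqrt{\varepsilon n}$ in expectation.*

*Conversely, on every instance where two clusters can retain $\gamma>0$, the JS method above retains $\Omega(\gamma^{18}/\sqrt n)$ in expectation with two clusters.*

## 5 Conclusions

Pairwise JS clustering makes asymptotically optimal use of the JS matrix in the worst case. Full pairwise information lowers the ratio from $\ln n$ to $\Theta(\log k)$, and comparisons of $r$ histograms gain only a further factor of order $\log r$. For fixed $r$, a local method needs $\Omega(\sqrt n)$ clusters to be sure of retaining a constant fraction of one available bit. Stronger guarantees for the IB must therefore follow the same bins across many histograms at once, or restrict the data.

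Three questions remain open here: the leading constant of $R(k,r)$ for fixed $r$, whether Theorem 6 is tight for growing $r$, and how the bounds change when the number of bins is limited.
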